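\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathfrak{R}}
\newcommand{\Rh}{\widehat{\mathfrak{R}}}

\title{Optimal Robust Actions for Noisy Labels via a Single Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional distributionally robust optimization protects a classifier trained on noisy labels against errors in the estimated posterior of the true label. The main result of Guo, Yi and Wang on this problem gives the optimal action at each data point in closed form. Its proof uses a nested case analysis for two classes, and a family of linear programs with a classification of their extreme points for more classes. We derive both cases from one inequality, which expresses the fact that a minimum of two numbers is at most any weighted average of them. The multi-class case then takes a few lines and needs no duality theorem, minimax theorem or extreme points. The same inequality gives the closed-form empirical robust risk, and the same notation gives a generalization bound without chaining. We also correct a few clauses of the original statements, with a counterexample for each correction.
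\end{abstract}

\section{Introduction}

When labels are collected from unreliable annotators, a classifier is often trained against an estimate of the posterior distribution of the true label. This estimate may itself be wrong. Guo, Yi and Wang \cite{guo} therefore minimize the worst-case risk over a Wasserstein ball around it, an instance of \emph{conditional distributionally robust optimization} (CDRO). Their pseudo-labeling method rests on an explicit solution of the dual problem at a single data point. We call this result the \emph{optimal action theorem}. It has a binary case and a multi-class case \cite[Theorems 3.1 and 3.2]{guo}.

The only proof of it that we know is the original one \cite[Appendices A.6 and A.7]{guo}. In the binary case, it branches on the position of the action, the curvature of the loss and several ranges of the posterior. In the multi-class case, it sorts the coordinates of an arbitrary action, finds the best Lagrange multiplier by a piecewise analysis, and obtains a linear program for each ordering. It then determines all extreme points of the feasible region.

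Several related ideas are known. For the cost used in \cite{guo}, the Wasserstein ball is a total variation ball. The worst-case expectation over such a ball combines the largest loss with a conditional value-at-risk \cite{jiang,rahimian}, whose variational formula is minimized at a quantile \cite{rockafellar}. Robust actions can be found through a minimax theorem and a least favorable distribution \cite{grunwald}. For the 0--1 loss under moment constraints, this approach also leads to a maximum of top-$k$ averages \cite{farnia}. Closest to our argument is the device of cutting probabilities at a common level, which characterizes smooth min-entropy \cite[Lemma 5]{pietrzak} and is used to build the flattest distribution in a total variation ball \cite{horodecki}. Its connection with guessing strategies through Lagrange duality appears in \cite[Appendix C]{regula}.

One could assemble a proof of the multi-class case from these results, by passing to the primal problem through strong duality, applying a minimax theorem, and constructing the flattest distribution. We borrow only the idea of cutting at a common level. Applied directly to the dual objective, it gives a lower bound valid for all actions and all multipliers at once. The claimed solution attains that bound by substitution, so none of the three steps is needed.

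This paper makes three contributions. (1) We give a short, self-contained proof of both cases of the optimal action theorem. (2) We prove the other two theorems of \cite{guo}, on generalization and on the closed-form robust risk, from the same expression for the objective. (3) We identify the clauses of the printed statements that are false, and prove corrected versions (Remarks \ref{rem.gen} and \ref{rem.binary}). Our four theorems carry the same numbers as their counterparts in \cite{guo}.

\textbf{Notations.} We write $[k]\triangleq\{1,\ldots,k\}$ and $a_+\triangleq\max(a,0)$. The indicator of an event is $\mathbf{1}(\cdot)$, and empty sums are zero.

\section{Framework}

\subsection{Problem Formulation}

The label space $\mathcal{Y}$ is $\{0,1\}$ or $[K]$. An observation $Z=(\mathbf{X},\widetilde{\mathbf{Y}})$ consists of an instance and its noisy labels. A fixed reference posterior gives probability $P_j=P_j(Z)$ to the true label being $j$. A classifier $\psi$ outputs a probability vector $\psi(\mathbf{X})$ on $\mathcal{Y}$, called the \emph{action}, and has losses $\ell_j\triangleq\ell(\psi(\mathbf{X}),j)$. In the binary case, the action is identified with the probability it gives to label $1$.

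Fix a radius $\epsilon>0$, an order $p\ge1$ and the cost $c(y,y')=\kappa\mathbf{1}(y\ne y')$ with $\kappa>0$. The dual objective of \cite{guo} at one observation is
\begin{align}\label{eq.objective}
g\triangleq\gamma\epsilon^p+\sum_{j\in\mathcal{Y}}P_j\max_{y\in\mathcal{Y}}\{\ell_y-\gamma c^p(y,j)\},\qquad\gamma\ge0.
\end{align}
An action is \emph{optimal} at this observation if it minimizes $\inf_{\gamma\ge0}g$ over all probability vectors. The relaxed robust risk of $\psi$ and its empirical version are
\begin{align}\label{eq.risks}
\R_\epsilon\triangleq\inf_{\gamma\ge0}\E g,\qquad\Rh_\epsilon\triangleq\inf_{\gamma\ge0}\E_n g,
\end{align}
where $\E_n$ averages over $n$ independent copies of $Z$. All four theorems of \cite{guo} are statements about (\ref{eq.objective}) and (\ref{eq.risks}), so we never need the primal problem.

\subsection{A Bound on the Dual Objective}

Let $\varrho\triangleq\epsilon^p/\kappa^p$ and $\lambda\triangleq\gamma\kappa^p$. Write $\bar\ell\triangleq\max_j\ell_j$, and call $\alpha_j\triangleq\bar\ell-\ell_j\ge0$ the \emph{gap} of label $j$. The maximum in (\ref{eq.objective}) equals $\max(\ell_j,\bar\ell-\lambda)=\bar\ell-\min(\alpha_j,\lambda)$. Hence
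\begin{align}\label{eq.gap}
g=\bar\ell-\Big\{\sum_jP_j\min(\alpha_j,\lambda)-\varrho\lambda\Big\}.
\end{align}
The next inequality bounds the expression in braces uniformly in $\lambda$.

\begin{proposition}[Basic Inequality]\label{prop.basic}
Let $w_t,\alpha_t\ge0$ be finitely many weights and gaps. If $0\le r_t\le w_t$ and $\sum_tr_t\le\varrho$, then for every $\lambda\ge0$,
\begin{align}\label{eq.basic}
\sum_tw_t\min(\alpha_t,\lambda)-\varrho\lambda\le\sum_t(w_t-r_t)\alpha_t.
\end{align}
The right side exceeds the left side by exactly
\begin{align}\label{eq.slack}
\sum_t(w_t-r_t)(\alpha_t-\lambda)_++\sum_tr_t(\lambda-\alpha_t)_++\lambda\Big(\varrho-\sum_tr_t\Big).
\end{align}
\end{proposition}

\begin{remark}
One may think of $r_t$ as mass that an adversary with budget $\varrho$ removes from label $t$. The inequality itself is classical: it is weak duality for the fractional knapsack problem \cite{dantzig}. Its one-line proof is in Appendix \ref{app.basic}.
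\end{remark}

\subsection{Generalization Bounds}

Formula (\ref{eq.gap}) also controls the difference between the two risks in (\ref{eq.risks}). This result is not used in Section \ref{sec.main}.

\begin{theorem}\label{thm.gen}
Fix $\psi$, and suppose that always $\ell_j\in[0,M]$ and $|\ell_j-\ell_k|\le L\,c(j,k)$, where $M,L>0$. Let $\Lambda\triangleq L\kappa\,\mathbf{1}(\epsilon<\kappa)$. For $0<\eta<1$, each of the following holds with probability at least $1-\eta$:
\begin{align}
|\R_\epsilon-\Rh_\epsilon|&\le\frac{\Lambda}{2\sqrt n}+M\sqrt{\frac{\log(2/\eta)}{2n}},\label{eq.gen1}\\
|\R_\epsilon-\Rh_\epsilon|&\le\frac{\Lambda+M}{2\sqrt n}+M\sqrt{\frac{\log(1/\eta)}{2n}}.\label{eq.gen2}
\end{align}
\end{theorem}

\begin{remark}\label{rem.gen}
The bound printed in \cite[Theorem 2.2]{guo}, derived there by symmetrization and Dudley's entropy integral, is
\[
\frac{C_1L\kappa^p}{\epsilon^{p-1}\sqrt n}+M\sqrt{\frac{\log(1/\eta)}{2n}}.
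\]
If $p=1$ or $\epsilon\le\kappa$, it follows from (\ref{eq.gen2}) with $C_1=\{1+M/(L\kappa)\}/2$. For all $p$ and $\epsilon$, we have $\Lambda\le L\kappa^p/\epsilon^{p-1}$, so (\ref{eq.gen1}) gives it with $C_1=1/2$ and with $\log(2/\eta)$ in place of $\log(1/\eta)$.

Some change is necessary. Take $n=1$, $\eta=3/4$, and a loss that ignores the label and equals $0$ or $M$ with equal probability. Then $|\R_\epsilon-\Rh_\epsilon|=M/2$ surely. For $p>1$ and any $C_1$, the printed bound falls below $0.4M$ as $\epsilon\to\infty$. Letting $L\to0$ instead shows that $C_1$ cannot be an absolute constant in the printed bound, even for $p=1$.
\end{remark}

\section{Closed-Form Solutions}\label{sec.main}

Section \ref{sec.action} states the optimal action theorem, and Section \ref{sec.risk} evaluates the empirical robust risk. Each result follows from one choice of the masses $r_t$ in Proposition \ref{prop.basic}. The proofs are in Appendices \ref{app.binary}--\ref{app.risk}.

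\subsection{Optimal Action at a Single Data Point}\label{sec.action}

We start with $\mathcal{Y}=\{0,1\}$. As in \cite{guo}, the action $\psi\in[0,1]$ has losses $\ell_1=\T(\psi)$ and $\ell_0=\T(1-\psi)$, where $\T:[0,1]\to\mathbb{R}$ is decreasing (which we read strictly) and twice differentiable.

\begin{theorem}[Optimal Action: Binary Case]\label{thm.binary}
Let $j$ be a label with $P_j\ge P_{1-j}$.
\begin{itemize}
\item[(a)] Suppose that $\T$ is concave, and let $\varpi_1\triangleq\{\T(0)-\T(1/2)\}/\{\T(0)-\T(1)\}\in(0,1/2]$. Then an optimal action is
\[
\psi^\star=\begin{cases}j,&\text{if }P_j\ge\varrho+\varpi_1,\\1/2,&\text{otherwise.}\end{cases}
\]
\item[(b)] Suppose that $\T$ is convex, and let $\varpi_2\triangleq\T'(0)/\{\T'(0)+\T'(1)\}\in[1/2,1]$. Then an optimal action is
\[
\psi^\star=\begin{cases}j,&\text{if }P_j\ge\varrho+\varpi_2,\\t_j^*,&\text{if }\varrho+1/2<P_j<\varrho+\varpi_2,\\1/2,&\text{otherwise.}\end{cases}
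\]
Here $t_1^*=t$ and $t_0^*=1-t$, where $t\in(1/2,1)$ is any solution of
\begin{align}\label{eq.root}
(P_j-\varrho)\T'(t)=(P_{1-j}+\varrho)\T'(1-t).
\end{align}
In the middle case a solution exists, and it is unique if $\T$ is strictly convex.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem.binary}
The hypotheses, thresholds and actions are those of \cite[Theorem 3.1]{guo}. The statement differs in three places, where the printed version is false.
\begin{itemize}
\item[(i)] The printed rule does not require $P_j\ge P_{1-j}$. This matters only when both labels pass the threshold, which can happen in (a). For $\T(t)=1-t^2$, $\varrho=0.1$ and $(P_0,P_1)=(0.4,0.6)$, the threshold is $0.35$. The actions $0$ and $1$ have robust risks $0.7$ and $0.5$, so the action $0$ is not optimal.
\item[(ii)] The solution of (\ref{eq.root}) is said to be unique for every convex $\T$. Let $\T'$ be smooth and nondecreasing, with $\T'(0)=-4$, $\T'=-2$ on $[0.2,0.3]$, and $\T'=-1$ on $[0.7,1]$. For $P_1=3/4$ and $\varrho=1/12$, the middle case applies and every $t\in[0.7,0.8]$ is a solution.
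\item[(iii)] The value $\varpi_2=1$ is excluded there, but it occurs for $\T(t)=(1-t)^2$. We have $\varpi_2<1$ exactly when $\T'(1)<0$.
\end{itemize}
\end{remark}

We now turn to $\mathcal{Y}=[K]$ with the loss $\ell_j=1-\psi_j$, again as in \cite{guo}. Order the reference probabilities as $P^{(1)}\ge\cdots\ge P^{(K)}$, and define
\[
v_k\triangleq\frac1k\Big(\sum_{j=1}^kP^{(j)}-\varrho\Big)\ \text{ for }k\in[K-1],\qquad v_K\triangleq\frac1K,\qquad v\triangleq\max_{k\in[K]}v_k.
\]

\begin{theorem}[Optimal Action: Multi-class Case]\label{thm.multi}
The minimum of $g$ over all actions and multipliers is $1-v$. Whenever $v_k=v$, the uniform distribution on the $k$ most probable labels is an optimal action. In particular:
\begin{itemize}
\item[(a)] if $v_k\le1/K$ for all $k\in[K-1]$, then the uniform distribution on $[K]$ is optimal;
\item[(b)] if $k_0$ maximizes $v_k$ over $[K-1]$ and $v_{k_0}>1/K$, then it is optimal to give $1/k_0$ to each of the $k_0$ most probable labels and $0$ to the others.
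\end{itemize}
\end{theorem}

\begin{remark}\label{rem.unique}
Apart from ties, there are no other optimal actions. In Theorem \ref{thm.binary}, this holds when $P_0\ne P_1$ and $P_j$ equals none of the displayed thresholds. In Theorem \ref{thm.multi}, it holds when only one $k\in[K]$ has $v_k=v$. See Appendix \ref{app.unique}.
\end{remark}

\subsection{Closed-Form Robust Risk}\label{sec.risk}

Consider $n$ observations, $K\ge2$ labels and any real-valued loss. Let $P_{i,j}$, $\ell_{i,j}$ and $\alpha_{i,j}$ be the reference probability, loss and gap of label $j$ at observation $i$. The setting of \cite{guo} is $\ell_{i,j}=\T(\psi(\mathbf{x}_i)_j)$. The nominal risk is $\Rh\triangleq\frac1n\sum_{i,j}P_{i,j}\ell_{i,j}$.

List the gaps as $\alpha^{(1)}\ge\cdots\ge\alpha^{(nK)}$, and let $w_t$ be the weight $P_{i,j}/n$ that belongs to $\alpha^{(t)}$. Append $\alpha^{(nK+1)}\triangleq0$ with weight $w_{nK+1}\triangleq\varrho$. Choose any $s^*\in[nK+1]$ such that
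\[
\delta\triangleq\varrho-\sum_{t<s^*}w_t\in[0,w_{s^*}].
\]
The index used in \cite{guo} is such a choice. It is the first index at which the cumulative weight reaches $\varrho$ if $\varrho<1$, and it is $nK+1$ if $\varrho\ge1$.

\begin{theorem}[Closed-Form Robust Risk]\label{thm.risk}
The multiplier $\gamma^\star=\alpha^{(s^*)}/\kappa^p$ attains the infimum defining $\Rh_\epsilon$, and
\[
\Rh_\epsilon=\Rh+\sum_{t<s^*}w_t\alpha^{(t)}+\delta\alpha^{(s^*)},\qquad\text{where }0\le\delta\alpha^{(s^*)}\le\frac{\alpha^{(s^*)}}{n}.
\]
\end{theorem}

\begin{remark}
The last term is the exact value of the remainder $O(1/n)\alpha^{(s^*)}$ in \cite[Theorem 3.3]{guo}. For $\varrho<1$, the penalty $\Rh_\epsilon-\Rh$ is $\varrho$ times a conditional value-at-risk of the gaps, in line with \cite{jiang,rahimian,rockafellar}. Our choice of masses is the greedy one of \cite{dantzig}.
\end{remark}

\section{Conclusion}

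Once the dual CDRO objective is written in terms of gaps, any admissible removal of mass gives a lower bound that does not involve the multiplier. Removing mass from the favored label gives the binary optimal action. Removing the mass above a common level gives the multi-class optimal action. Removing mass from the largest gaps gives the empirical robust risk.

\paragraph{Limitations and Extensions.}
Like the theorems they prove, our arguments are specific to the cost $\kappa\mathbf{1}(y\ne y')$, and the multi-class action is derived for the linear loss. We neither use nor reprove the duality for general costs and the excess risk bound in \cite[Proposition 2.1 and Corollary 2.3]{guo}. Proposition \ref{prop.basic} holds for every loss, so it may also help with nonlinear multi-class losses.

\appendix
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Technical Details}

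The complete proof of the optimal action theorem consists of formula (\ref{eq.gap}) and Appendices \ref{app.basic}, \ref{app.binary} and \ref{app.multi}.

\subsection{Preliminaries about Concentration}

We quote one external result, which is needed only for Theorem \ref{thm.gen}.

\begin{lemma}[Bounded Differences; \cite{mcdiarmid}]\label{lem.mcd}
Let $\Phi$ be a measurable function of $n$ independent random variables that changes by at most $M/n$ when any one of them is replaced. For $0<\eta<1$, with probability at least $1-\eta$, we have $\Phi\le\E\Phi+M\sqrt{\log(1/\eta)/(2n)}$.
\end{lemma}

\subsection{Proof of Proposition \ref{prop.basic}}\label{app.basic}

Split $w_t=(w_t-r_t)+r_t$, and write $\min(\alpha_t,\lambda)$ as $\alpha_t-(\alpha_t-\lambda)_+$ in the first part and as $\lambda-(\lambda-\alpha_t)_+$ in the second. Summing over $t$ gives (\ref{eq.slack}), whose terms are all nonnegative. \qed

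\subsection{Proof of Theorem \ref{thm.gen}}

We compare the two risks through an integral of tail probabilities, as is done for the conditional value-at-risk in \cite{bhat}. Let $h_s\triangleq\sum_jP_j\mathbf{1}(\alpha_j>s)\in[0,1]$. By (\ref{eq.gap}), $g=\bar\ell-\int_0^\lambda(h_s-\varrho)\,ds$. The integrand is nonincreasing in $s$. It is nonpositive for $s\ge\Lambda$, because $\alpha_j\le L\kappa$ and because $\varrho\ge1$ when $\epsilon\ge\kappa$. Both properties survive averaging, so minimizing over $\lambda$ gives
\[
\R_\epsilon=\E\bar\ell-\int_0^\Lambda(\E h_s-\varrho)_+\,ds,\qquad
\Rh_\epsilon=\E_n\bar\ell-\int_0^\Lambda(\E_nh_s-\varrho)_+\,ds.
\]
A random variable $U\in[0,b]$ has variance at most $b^2/4$, so $\E|\E_nU-\E U|\le b/(2\sqrt n)$. Since $a\mapsto a_+$ is $1$-Lipschitz and $\E_n\bar\ell$ is unbiased, we obtain
\[
|\E\Rh_\epsilon-\R_\epsilon|\le\frac{\Lambda}{2\sqrt n},\qquad
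\E|\Rh_\epsilon-\R_\epsilon|\le\frac{\Lambda+M}{2\sqrt n}.
\]
Finally, $g-\varrho\lambda\in[0,M]$ for every $\lambda\ge0$, so replacing one observation changes $\Rh_\epsilon$ by at most $M/n$. Lemma \ref{lem.mcd}, applied to $\pm\Rh_\epsilon$ at level $\eta/2$, gives (\ref{eq.gen1}). Applied to $|\Rh_\epsilon-\R_\epsilon|$ at level $\eta$, it gives (\ref{eq.gen2}). \qed

\subsection{Proof of Theorem \ref{thm.binary}}\label{app.binary}

Every action gives some label $j$ a probability $t\in[1/2,1]$. Then $\bar\ell=\T(1-t)$, label $j$ has gap $\alpha=\T(1-t)-\T(t)\ge0$, and the other gap is zero. Apply (\ref{eq.basic}) to label $j$ alone, with $r=\min(P_j,\varrho)$. Equality holds at $\lambda=\alpha$ if $P_j>\varrho$, and at $\lambda=0$ otherwise. With $q\triangleq(P_j-\varrho)_+\in[0,1]$, this gives
\begin{align}\label{eq.f}
\min_{\lambda\ge0}g=\T(1-t)-q\alpha=q\T(t)+(1-q)\T(1-t)\triangleq f(t).
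\end{align}
For fixed $t$, this is nonincreasing in $P_j$, so we may take $j$ to be a most probable label. It remains to minimize $f$ on $[1/2,1]$. The endpoints $t=1$ and $t=1/2$ are the actions $j$ and $1/2$.

(a) If $\T$ is concave, then $\T(0)>\T(1/2)\ge\{\T(0)+\T(1)\}/2$, so $\varpi_1\in(0,1/2]$. The function $f$ is concave and is therefore minimized at an endpoint. Since
\[
f(1)-f(1/2)=(\varpi_1-q)\{\T(0)-\T(1)\},
\]
the endpoint $1$ is optimal exactly when $q\ge\varpi_1$, that is, when $P_j\ge\varrho+\varpi_1$.

(b) If $\T$ is convex, then $\T'(0)\le\T'(1)\le0$ and $\T'<0$ on $[0,1)$, so $\varpi_2\in[1/2,1]$. The function $f$ is convex, with
\[
f'(1/2)=(2q-1)\T'(1/2),\qquad f'(1)=(q-\varpi_2)\{\T'(0)+\T'(1)\}.
\]
Thus $t=1$ is optimal if $q\ge\varpi_2$, and $t=1/2$ is optimal if $q\le1/2$. Otherwise $f'(1/2)<0<f'(1)$, so the minimum is attained in $(1/2,1)$, exactly at the zeros of $f'$. The equation $f'(t)=0$ is (\ref{eq.root}). If $\T$ is strictly convex, then so is $f$, and the zero is unique. \qed

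\subsection{Proof of Theorem \ref{thm.multi}}\label{app.multi}

Take $r_j=(P_j-v)_+\in[0,P_j]$. Since $v\ge1/K$, the number $k$ of labels with $P_j>v$ is less than $K$. So either $\sum_jr_j=0$, or $k\in[K-1]$ and
\begin{align}\label{eq.budget}
\sum_jr_j=\varrho+k(v_k-v)\le\varrho.
\end{align}
For any action $\psi$, let $m\triangleq\min_j\psi_j\ge0$, so that $\bar\ell=1-m$ and $\alpha_j=\psi_j-m$. By (\ref{eq.gap}) and (\ref{eq.basic}), for every $\lambda\ge0$,
\begin{align}\label{eq.chain}
1-g\le m+\sum_j\min(P_j,v)(\psi_j-m)\le m+v(1-Km)\le v.
\end{align}
Conversely, for any $k\in[K]$, substitute the uniform distribution on the $k$ most probable labels into (\ref{eq.gap}), with $\lambda=1/k$ if $k<K$ and $\lambda=0$ if $k=K$. This gives $1-g=v_k$, so the bound is attained whenever $v_k=v$. \qed

\subsection{Proof of Theorem \ref{thm.risk}}\label{app.risk}

Averaging (\ref{eq.gap}) and using $\E_n\bar\ell=\Rh+\sum_tw_t\alpha^{(t)}$, we have
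\[
\E_ng=\Rh+\sum_tw_t\alpha^{(t)}-\Big\{\sum_tw_t\min(\alpha^{(t)},\lambda)-\varrho\lambda\Big\}.
\]
The appended zero gap contributes to neither sum. Take $r_t=w_t$ for $t<s^*$, $r_{s^*}=\delta$, and $r_t=0$ for $t>s^*$. These masses sum to $\varrho$, so (\ref{eq.basic}) gives $\E_ng\ge\Rh+\sum_tr_t\alpha^{(t)}$. Every term of (\ref{eq.slack}) vanishes at $\lambda=\alpha^{(s^*)}$, so equality holds there. Finally, $\delta\le1/n$ if $s^*\le nK$, and $\alpha^{(s^*)}=0$ otherwise. \qed

\subsection{Proof of Remark \ref{rem.unique}}\label{app.unique}

\textbf{Binary case.} Away from the thresholds, $f(1)\ne f(1/2)$ in (a), and both endpoint derivatives are nonzero in (b). By concavity or convexity, $f$ has no minimizers other than those found in Appendix \ref{app.binary}. A minimizer $t>1/2$ then has $q>0$ and $\alpha>0$. By (\ref{eq.f}), giving that probability $t$ to the strictly less probable label has strictly larger risk.

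\textbf{Multi-class case.} Let $k$ be the only index with $v_k=v$, and let $\psi$ be optimal. As $g$ is continuous and tends to infinity with $\lambda$, some $\lambda$ gives equality throughout (\ref{eq.chain}).

If $k=K$, then $\sum_jr_j<\varrho$ by (\ref{eq.budget}), so (\ref{eq.slack}) forces $\lambda=0$. Hence $m=1-g=1/K$, and $\psi$ is uniform.

If $k<K$, then $P^{(k+1)}\le(k+1)v_{k+1}-kv<v$. Also $P^{(k)}>v$, since $P^{(k)}$ equals $v+\varrho$ for $k=1$ and $kv-(k-1)v_{k-1}$ for $k>1$. Because $v>1/K$, equality in the last step of (\ref{eq.chain}) gives $m=0$. Equality in the middle step gives $\psi_j=0$ outside the $k$ most probable labels. On those $k$ labels, $0<r_j<P_j$, so (\ref{eq.slack}) gives $\psi_j=\lambda$. Hence $\psi$ is uniform on them. \qed

\end{document}
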